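\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Online Mobile Facility Location on General Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online mobile facility location (OMFL), requests arrive one by one and stay forever. An algorithm with $k$ mobile facilities pays for its total movement and for the current distances from the requests to their nearest facilities. For a version with more general service costs (G-OMFL), Ghodselahi and Kuhn achieved cost $(1+\eps)\OPT+O(k\log k+k/\eps)$ deterministically on uniform metrics. They left OMFL on general metrics open.

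We give algorithms for every finite metric. For both problems, a deterministic algorithm pays at most $1+\eps$ times the service cost plus $O(k/\eps)$ times the movement cost of any offline solution. This trade-off and the resulting competitive ratio $O(k)$ are asymptotically optimal for deterministic algorithms. Against an oblivious adversary, randomization gives ratio $O(\log^2k)$ on every finite metric and the optimal ratio $\Theta(\log k)$ on ultrametrics. None of these bounds has an additive term. On uniform metrics, a randomized algorithm for G-OMFL has expected cost $(1+\eps)\OPT+O(k/\eps)$, and this additive term is optimal for small $\eps$. We place no restriction on running time.
\end{abstract}

\section{Introduction}

Consider an operator who owns $k$ relocatable base stations and gains subscribers over time. A subscriber needs service permanently, so the quality of the network depends on where the stations stand now. Every relocation, in contrast, remains on the bill. The operator would like to be able to stop at any moment without having paid much more than someone who knew all subscribers in advance and moved each station once.

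Ghodselahi and Kuhn~\cite{GK} formalized this as \emph{online mobile facility location} (OMFL). Their main theorem treats a variant, G-OMFL, on uniform metrics. They intended it as a step toward OMFL on hierarchically well-separated trees (HSTs) and on general metrics, which they left open. We solve both problems on all finite metrics, with guarantees independent of the number of points, the number of requests, and the aspect ratio. Using randomization, we also reduce the additive term of their theorem to the optimal order.

\para{Paper Outline}
The next two subsections define the problems, state the results, and discuss earlier work. Section~\ref{sec:det} analyzes the deterministic algorithm. Sections~\ref{sec:g} and~\ref{sec:rand} give the randomized algorithms for G-OMFL and OMFL. Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:concl} lists open questions. Appendix~\ref{sec:app} constructs the random partitions that we use.

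\subsection{Online Mobile Facility Location (OMFL)}

\subsubsection{Problem Definition}

Let $(V,d)$ be a finite metric space with at least two points. A \emph{configuration} is a multiset of $k$ points. The distance $d(F,F')$ between configurations is the cost of a cheapest perfect matching between them. By the triangle inequality, this matching can be chosen to fix their common points.

An online algorithm starts in $F_0$. At time $t\ge1$ it sees a request $y_t\in V$ and then chooses a configuration $F_t$. The \emph{service cost} of $F$ is $S_t(F)=\sum_{s\le t}d(y_s,F)$. We write
\[
M_t=\sum_{s=1}^t d(F_{s-1},F_s),\qquad
\cost_t=S_t(F_t)+M_t,\qquad
\OPT_t=\min_F\{S_t(F)+d(F_0,F)\},
\]
and $S_t^*=\min_FS_t(F)\le\OPT_t$. As in~\cite{GK}, the competitive ratio allows no additive constant: an algorithm is $\gamma$-competitive if $\E[\cost_t]\le\gamma\cdot\OPT_t$ for every input and every $t$.

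Randomized algorithms face an oblivious adversary. Running time is unrestricted, and our OMFL algorithms for general metrics solve NP-hard subproblems exactly. Throughout, $0<\eps\le1$, hidden constants are absolute, $\log x$ in asymptotic notation means $\log_2(x+1)$, and $H_k=\sum_{j=1}^k1/j$.

\subsubsection{Our Results}

\begin{theorem}\label{thm:det}
For OMFL on any finite metric and any $\eps\in(0,1]$, there is a deterministic online algorithm such that, for all times $t$ and all configurations $F$,
\[
\cost_t\le(1+\eps)\,S_t(F)+O(k/\eps)\cdot d(F_0,F).
\]
In particular, there is a deterministic $O(k)$-competitive algorithm.
\end{theorem}

Recall that uniform metrics and the leaf metrics of HSTs are ultrametrics.

\begin{theorem}\label{thm:rand}
OMFL has a randomized $O(\log^2k)$-competitive algorithm on every finite metric. On every finite ultrametric, it has a randomized algorithm with $\E[\cost_t]=O(S_t(F)+\log k\cdot d(F_0,F))$ for all $t$ and $F$.
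\end{theorem}

The next theorem shows that Theorem~\ref{thm:det} and the ultrametric ratio are tight. Its last two parts are simple consequences of a connection to online metric matching, in which each arriving request must be matched irrevocably to one of $k$ given servers.

\begin{theorem}\label{thm:lb}
In (a) and (b), consider OMFL on the uniform metric with $k+1$ points and distinct initial locations.
\begin{itemize}
\item[(a)] If a deterministic algorithm always satisfies $\cost_t\le(1+\eps)S_t(F)+C\cdot d(F_0,F)$ for all $F$, then $C\ge k/(4\eps)-2$.
\item[(b)] The competitive ratio is at least $k$ for deterministic algorithms and at least $H_k$ for randomized ones.
\item[(c)] On any finite metric and for any $\eta>0$, a $\gamma$-competitive OMFL algorithm yields a $(\gamma+\eta)$-competitive algorithm for online metric matching with servers $F_0$ and requests at distinct points.
\end{itemize}
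\end{theorem}

\subsubsection{Related Work}

The offline problem is due to Demaine et al.~\cite{Dem} and has constant-factor approximations~\cite{FS,AFS}. We know of no earlier competitive algorithm for OMFL on general metrics.

Online metric matching has deterministic ratio $2k-1$~\cite{KP,KMV}. Its randomized ratio is $\Omega(\log k)$~\cite{MNP}, and the best published upper bound that we know of for general metrics is $O(\log^2k)$~\cite{BBGN}. Theorem~\ref{thm:rand} attains this bound for a more general problem.

Coester, Huang, and Mitzenmacher~\cite{CHM} recently studied clustering with movement cost. They obtain a randomized $O(k)$-competitive algorithm against adaptive online adversaries. With a recently announced $k$-server algorithm, they also obtain ratio $O(\log^2k)$ for the $k$-median objective against oblivious adversaries. Their objective charges service in every round and does not capture OMFL. If each request is presented once, the algorithm may abandon it afterwards. If it is presented in every later round, the benchmark pays for it repeatedly.

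Consistent clustering~\cite{LV,FLNS,CJWZ} does have permanent requests. There, a $(1+\eps)$-approximate $k$-median solution can be maintained with a number of center changes that is linear in $k$, up to factors polylogarithmic in the size of the input~\cite{CJWZ}. Such bounds count changes. They do not compare the distance traveled with an offline optimum.

\subsection{G-OMFL}

\subsubsection{Problem Definition}

In G-OMFL, a point $v$ holding $x$ facilities at time $t$ incurs a cost $\sigma_{v,t}(x)\ge0$. If $F$ has $f_v$ facilities at $v$, then $S_t(F)=\sum_v\sigma_{v,t}(f_v)$. The assumptions of~\cite{GK} say that $\sigma_{v,t}(x)$ is non-decreasing in $t$, and that the marginals
\[
p_{v,j}(t)=\sigma_{v,t}(j-1)-\sigma_{v,t}(j)
\]
are non-negative, non-increasing in $j$, and non-decreasing in $t$. With $b_t=\sum_v\sigma_{v,t}(k)$, we have
\begin{equation}\label{eq:marg}
S_t(F)=b_t+\sum_{v}\ \sum_{f_v<j\le k}p_{v,j}(t).
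\end{equation}
We evaluate costs at times $t\ge1$ and set $\sigma_{v,0}=0$. Everything else is defined as for OMFL. In particular, we allow movement in an arbitrary metric. On uniform metrics, where all distances are $1$, OMFL is a special case of G-OMFL. On other metrics the two problems need separate arguments.

\subsubsection{Our Results}

The main theorem of~\cite{GK} gives, on uniform metrics, a deterministic algorithm with
\[
\cost_t\le(1+\eps)\OPT_t+O(k\log k+k/\eps).
\]
If $\eps\ge\log\log k/\log^{1-\delta}k$ for a constant $\delta>0$, it also gives the additive term $O(k\log k/\log\log k)$.

\begin{theorem}\label{thm:g}
For every $\eps\in(0,1]$, G-OMFL has online algorithms with the following guarantees at all times $t$.
\begin{itemize}
\item[(a)] On uniform metrics, a randomized algorithm satisfies
\[
\E[\cost_t]\le(1+\eps)S_t^*+O(k/\eps).
\]
For every outcome of its coins, $\cost_t\le(1+\eps)S_t^*+O(\eps^{-1}k\log k)$.
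\item[(b)] On any finite metric, a randomized algorithm satisfies, for all $F$,
\[
\E[\cost_t]\le(1+\eps)S_t(F)+O(\eps^{-2}\log^2k)\cdot d(F_0,F).
\]
On ultrametrics, $\log^2k$ can be replaced by $\log k$.
\item[(c)] On any finite metric, a deterministic algorithm satisfies the bound of Theorem~\ref{thm:det}.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:glb}
For every $k$ and every $\eps\le1/128$, there are G-OMFL service costs on the uniform metric with two points for which the following holds. If a randomized algorithm always satisfies $\E[\cost_t]\le(1+\eps)\OPT_t+\beta$, then $\beta=\Omega(k/\eps)$.
\end{theorem}

Part (a) of Theorem~\ref{thm:g} removes the $k\log k$ term from the first bound of~\cite{GK} and improves the second throughout its range. This is consistent with their lower bound, which concerns deterministic algorithms. On uniform metrics, part (c) is incomparable with their theorem: it has no additive term, but it is weaker when $F$ moves many facilities.

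\subsubsection{Related Work}

G-OMFL is modeled on the allocation problem used for the $k$-server problem on trees~\cite{CMP,BBMN}. Ghodselahi and Kuhn proposed running one instance at every internal node of an HST. We instead handle all levels together. Our procedure extends the HST algorithm of Bansal, Buchbinder, Gupta, and Naor~\cite{BBGN}, from which we take the level-by-level random choice of servers and the harmonic-sum analysis. What is new is that demands may go unserved, that their penalties grow, and, in Section~\ref{sec:rand}, that their locations change.

\section{OMFL and G-OMFL: A Deterministic Upper Bound Analysis}\label{sec:det}

This section proves Theorems~\ref{thm:det} and~\ref{thm:g}(c).

\subsection{Algorithm Description}

The \emph{anchored leader} algorithm has a parameter $\lambda\ge1$. At time $t$ it is also given a configuration $A_t$, the \emph{anchor}, where $A_0=F_0$. It chooses
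\[
F_t\in\arg\min_F\{\Phi_t(F)+\lambda d(F_{t-1},F)\},\qquad
\Phi_t(F)=S_t(F)+2\lambda d(A_t,F).
\]
For the deterministic results, all anchors equal $F_0$. Moving anchors are used in Section~\ref{sec:rand}.

\subsection{Analysis Overview}

The algorithm stays near the offline optimum by construction. A telescoping argument, as in the analysis of follow-the-leader~\cite{KV}, bounds its movement by the \emph{jumps}
\[
J_t=S_t(F_{t-1})-S_{t-1}(F_{t-1}).
\]
For OMFL we group the jumps by distance scale and by a nearby offline facility. Each group contributes at most a constant times the offline cost, but the number of scales is unbounded. However, at most scales an offline facility is isolated, and the algorithm can then approach it with little harm to other requests. This makes the contributions of those scales summable.

\subsection{Upper Bound Analysis}

Fix a time $T$ and a number $W$ such that
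\begin{equation}\label{eq:W}
\min_F\{S_t(F)+3\lambda d(A_t,F)\}\le W\qquad\text{for all }t\le T.
\end{equation}

\begin{lemma}\label{lem:basic}
For all $0\le t\le T$ and all configurations $F$,
\begin{align}
S_t(F_t)&\le S_t(F)+3\lambda d(F_t,F),\label{eq:stable}\\
S_t(F_t)+\lambda d(A_t,F_t)&\le W.\label{eq:near}
\end{align}
Moreover,
\begin{equation}\label{eq:move}
M_T\le2\sum_{t=1}^Td(A_{t-1},A_t)+\frac1\lambda\sum_{t=1}^T\min\{J_t,3W\}.
\end{equation}
\end{lemma}

\begin{proof}
The first two claims are trivial for $t=0$. For $t\ge1$, the choice of $F_t$ and the triangle inequality give $\Phi_t(F_t)\le\Phi_t(F)+\lambda d(F_t,F)$. Substituting $d(A_t,F)\le d(A_t,F_t)+d(F_t,F)$ gives~\eqref{eq:stable}. Substituting $d(F_t,F)\le d(A_t,F_t)+d(A_t,F)$ instead gives~\eqref{eq:near}.

Put $\alpha_t=d(A_{t-1},A_t)$ and consider
\[
\lambda d(F_{t-1},F_t)+\Phi_t(F_t)-\Phi_{t-1}(F_{t-1}).
\]
This is at most $J_t+2\lambda\alpha_t$, since the algorithm could have stayed in $F_{t-1}$. We also have
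\[
\lambda d(F_{t-1},F_t)\le\Phi_{t-1}(F_{t-1})+\lambda\alpha_t+\lambda d(A_t,F_t),
\]
so by~\eqref{eq:near} the same expression is at most $3W+\lambda\alpha_t$. Summing over $t$ and using $\Phi_0(F_0)=0$ proves~\eqref{eq:move}.
\end{proof}

\begin{lemma}\label{lem:jump}
Consider OMFL, and let $G$ be a configuration with $S_T(G)\le W$. Then
\[
\sum_{t=1}^T\min\{J_t,3W\}=O(kW\log\lambda).
\]
If, in addition, all anchors equal $F_0$ and $\lambda d(F_0,G)\le W$, then the sum is $O(kW)$.
\end{lemma}

\begin{proof}
Assume $W>0$. Let $\bar a=3W$ for the first claim and $\bar a=2W/\lambda$ for the second. Let $o_t$ be a facility of $G$ nearest to $y_t$, and put
\[
c_t=d(y_t,o_t),\qquad a_t=\min\{\bar a,\,d(o_t,F_{t-1})\}.
\]
Under the assumptions of the second claim, \eqref{eq:near} gives $d(o_t,F_{t-1})\le d(G,F_{t-1})\le\bar a$. In both cases, therefore, $\min\{J_t,3W\}\le c_t+a_t$. Since $\sum_tc_t\le W$, it remains to sum $a_t$ over the times with $a_t>16c_t$.

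\emph{Grouping.} Let $\rho$ range over all integer powers of two. For all sufficiently small $\rho$, let $\cN_\rho$ be the set of points of $G$. Let $\cN_{2\rho}$ be a maximal subset of $\cN_\rho$ with pairwise distances greater than $\rho$. Every point of $G$ is within $\rho/2+\rho/4+\dots=\rho$ of $\cN_\rho$.

Assign a time $t$ with $a_t>16c_t$ to a pair $(\rho,z)$ such that $8\rho\le a_t<16\rho$, $z\in\cN_\rho$, and $d(z,o_t)\le\rho$. Then
\[
d(y_t,z)\le2\rho\qquad\text{and}\qquad d(z,F_{t-1})\ge7\rho.
\]

\emph{One group.} Suppose that $n\ge1$ times are assigned to $(\rho,z)$. Let $s=s(\rho,z)$ be the distance from $z$ to $\cN_\rho\setminus\{z\}$, possibly infinite. Let $\nu(\rho)$ be the number of $i\le T$ with $c_i>\rho$. We claim that
\begin{equation}\label{eq:group}
n\rho=O\bigl(W\rho/s+\rho\,\nu(\rho)+\min\{\lambda\rho,W\}\bigr).
\end{equation}
Let $t$ be the last time in the group, let $f$ be a facility of $F_{t-1}$ nearest to $z$, and let $\delta=d(z,f)\ge7\rho$. Each of the $n-1$ earlier requests of the group costs at least $\delta-2\rho\ge5\delta/7$ in $F_{t-1}$. Hence $n-1\le7W/(5\delta)$ by~\eqref{eq:near}. As $\rho\le W$, this shows $n\rho=O(W)$. As $\lambda\ge1$, it now suffices to prove
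\[
n-1=O(W/s+\nu(\rho)+\lambda).
\]
We already have this if $\delta\ge s/3$. So assume $\delta<s/3$, and consider moving $f$ to $z$ at time $t-1$.

Each of the $n-1$ earlier requests gains at least $\delta-4\rho\ge3\delta/7$. Any request loses at most $\delta$, and only if it was served by $f$. A request $i$ with $c_i\le\rho$ lies within $2\rho$ of some $z'\in\cN_\rho$. If $z'=z$, it does not lose. If $z'\ne z$, its distance from $f$ is at least $s-2\rho-\delta\ge s/2$, so by~\eqref{eq:near} at most $2W/s$ such requests are served by $f$. Thus~\eqref{eq:stable} yields
\[
(n-1)\cdot3\delta/7\le\delta\bigl(\nu(\rho)+2W/s\bigr)+3\lambda\delta,
\]
which proves~\eqref{eq:group}.

\emph{Summing the groups.} There are at most $k$ groups for each $\rho\le\bar a$. Furthermore,
\[
\sum_\rho\rho\,\nu(\rho)\le2\sum_ic_i\le2W,\qquad
\sum_{\rho\le\bar a}\min\{\lambda\rho,W\}=O\bigl(W\log(\lambda\bar a/W)\bigr).
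\]
Both claims therefore follow once we show $\sum_\rho\sum_{z\in\cN_\rho}\rho/s(\rho,z)=O(k)$.

Fix $j\ge0$ and $\rho$, and put $\cN'=\cN_{2^{j+2}\rho}$. The points of $\cN'$ are more than $2^{j+1}\rho$ apart. Consider the points $z\in\cN_\rho$ with $s(\rho,z)\le2^j\rho$. Those that lie in $\cN'$ have pairwise distinct nearest neighbors, all in $\cN_\rho\setminus\cN'$. So there are at most $2(|\cN_\rho|-|\cN'|)$ such points in total. Summed over $\rho$, this telescopes to at most $2(j+2)k$. Every finite $s(\rho,z)$ lies in $(2^{j-1}\rho,2^j\rho]$ for some $j\ge0$. The double sum is thus at most $\sum_{j\ge0}2^{1-j}\cdot2(j+2)k=O(k)$.
\end{proof}

\begin{lemma}\label{lem:gjump}
Consider G-OMFL, and let $G$ be a configuration with $S_T(G)\le W$. Then $\sum_{t=1}^T\min\{J_t,3W\}\le(4k+1)W$.
\end{lemma}

\begin{proof}
Let $f_v$ and $g_v$ be the multiplicities of $v$ in $F_{t-1}$ and $G$. By~\eqref{eq:marg},
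\[
J_t\le S_t(G)-S_{t-1}(G)+\sum_v\sum_{f_v<j\le g_v}\bigl(p_{v,j}(t)-p_{v,j}(t-1)\bigr).
\]
Every pair in the sum has $p_{v,j}(t-1)\le S_{t-1}(F_{t-1})\le W$. Hence $\min\{J_t,3W\}$ is at most the increase at time $t$ of $S_t(G)+\sum_v\sum_{j\le g_v}\min\{p_{v,j}(t),4W\}$. This quantity starts at $0$ and ends at most at $(4k+1)W$.
\end{proof}

\begin{proof}[\bf Proof of Theorems~\ref{thm:det} and~\ref{thm:g}(c)]
Use $\lambda=k/\eps$ and $A_t=F_0$. Given $T$ and $G$, put $W=S_T(G)+3\lambda d(F_0,G)$. Service costs are non-decreasing in time, so~\eqref{eq:W} holds. Lemmas~\ref{lem:basic}--\ref{lem:gjump} give $\cost_T\le W+O(kW/\lambda)=(1+O(\eps))W$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{G-OMFL: A Randomized Upper Bound Analysis}\label{sec:g}

This section proves Theorem~\ref{thm:g}(a) and~(b).

\subsection{Algorithm Description}\label{sec:core}

We first describe a combinatorial \emph{reserve procedure}. A \emph{hierarchy} on a finite set of \emph{leaves} is a sequence of partitions, indexed by levels $0,1,2,\dots$. Level $0$ consists of singletons, each partition refines the next, and all sufficiently high levels have a single part. The parts are the \emph{nodes} of a tree. Equal sets on different levels count as different nodes. There are $k$ distinguished leaves, the \emph{homes}, and $k_u$ is the number of homes in node $u$.

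The procedure handles \emph{items}. They sit on distinct leaves and have \emph{ranks} in $\{1,2,\dots\}\cup\{\infty\}$. Initially there is one item on each home and there are no others. The input is a sequence of \emph{promotions}, fixed independently of the coins. A promotion raises the rank of an item from some finite $\ell$ to $\ell+1$. Creating an item of rank $1$ on a leaf without an item counts as a promotion from rank $0$.

For a node $u$ of level $\ell$, define
\[
e_u=\#\{\text{items in $u$ of rank}>\ell\}-k_u,\qquad
D_u=\sum_{c\text{ child of }u}e_c^+,
\]
where $e^\pm=\max\{\pm e,0\}$. Let $E_\ell$ be the sum of $e_u^+$ over level $\ell$, and let $E_{-1}=0$. Only initial items can have infinite rank, so $E_\ell=0$ for all large $\ell$.

Every node keeps a \emph{pool} $Q_u$ of items and a \emph{reserve} $R_u\subseteq Q_u$ with $|R_u|=e_u^-$. Both are empty at leaves. At level $\ell\ge1$,
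\[
Q_u=\{\text{items in $u$ of rank exactly }\ell\}\ \cup\bigcup_{c\text{ child of }u}R_c.
\]
Initially $R_u=Q_u$. An item is \emph{vacant} if it lies in $Q_u\setminus R_u$ for some $u$, and \emph{occupied} otherwise. The facilities stand on the occupied items.

Suppose that item $j$ is promoted from rank $\ell$. Let $u$ be its node of level $\ell$, and let $w$ be the parent of $u$.
\begin{itemize}
\item \emph{Case A: $R_u\ne\emptyset$.} If $j\in R_u$, put $i=j$. Otherwise node $u$ draws $i$ uniformly from $R_u$. Remove $i$ from $R_u$ and remove $j$ from $Q_u$. Replace $i$ by $j$ in all pools and reserves above $u$.
\item \emph{Case B: $R_u=\emptyset$.} Remove $j$ from $Q_u$ if present, and insert it into $Q_w$. Then, with probability $|R_w|/|Q_w|$, node $w$ draws $i$ uniformly from $R_w$ and replaces $i$ by $j$ in $R_w$ and in all pools and reserves above $w$.
\end{itemize}
Each node has its own independent coins. The promotion increases $e_u$ by one and changes no other $e$-value, so both cases preserve the required sizes.

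Call the promotion \emph{active} if $j\notin R_u$ beforehand. Only active promotions change the set of occupied items, and they do so by replacing $i$ with $j$. Thus an active promotion moves at most one facility, and the move stays inside $w$.

\subsection{Analysis Overview}

Items will stand for marginal service costs, and ranks for their rounded values. The number $E_\ell$ counts valuable demands that cannot be served within their own nodes of level $\ell$. Any offline solution must pay for them, either in service or in movement. The procedure leaves at most $E_\ell$ of these demands vacant. Since the reserves are random, a promotion rarely hits an item outside a large reserve.

\subsection{Upper Bound Analysis}

\begin{lemma}\label{lem:core}
After any sequence of promotions, the following hold.
\begin{itemize}
\item[(i)] Exactly $k$ items are occupied, and at most $E_\ell$ items of rank greater than $\ell$ are vacant.
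\item[(ii)] An item of rank $\ell$ is occupied with probability $\prod_u|R_u|/|Q_u|$. The product is over the nodes of level at least $\ell$ that contain it and have a non-empty pool.
\item[(iii)] Exactly $E_\ell$ promotions from rank $\ell$ fell under Case B. The number $N_\ell$ of active promotions from rank $\ell$ satisfies
\[
\E[N_\ell]\le E_\ell+\sum_{u\text{ of level }\ell,\ D_u>0}D_u\ln(1+k/D_u)\le E_\ell+E_{\ell-1}\ln(1+k).
\]
If level $\ell$ has a single node, then always $N_\ell\le E_\ell+k\cdot\mathbf 1[E_{\ell-1}>0]$.
\end{itemize}
\end{lemma}

\begin{proof}
At levels $\ell\ge1$, the definitions give $|Q_u|=D_u-e_u$ and hence $|Q_u\setminus R_u|=D_u-e_u^+$. The sets $Q_u\setminus R_u$ are disjoint, and those of level $\ell$ have total size $E_{\ell-1}-E_\ell$. So exactly $E_0$ items are vacant, while there are $k+E_0$ items in all. An item of rank greater than $\ell$ occurs only in pools above level $\ell$. This proves~(i).

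All pool and reserve sizes are independent of the coins. Condition on the coins of the proper descendants of $u$. Then $Q_u$ undergoes a fixed sequence of renamings, insertions, and deletions. We claim that $R_u$ is always a uniformly random subset of $Q_u$ of its size. Renamings clearly preserve this. Insertions do so as well, since Case B is a step of reservoir sampling~\cite{Vit}. For a deletion in Case A, the new reserve is uniform in $Q_u\setminus\{j\}$ both conditionally on $j\in R_u$ and conditionally on $j\notin R_u$. For a deletion in Case B, the reserve is empty. The claim follows, and applying it level by level gives~(ii).

The value $E_\ell$ starts at $0$ and increases exactly at the Case B promotions from rank $\ell$. A Case A promotion at $u$ with $|R_u|=r$ is active with probability $D_u/(D_u+r)$. Each $r\in\{1,\dots,k\}$ occurs at most once at $u$, and $D_u$ never decreases. Now~(iii) follows from $\sum_{r=1}^kD/(D+r)\le D\ln(1+k/D)$ and $\sum_uD_u=E_{\ell-1}$.
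\end{proof}

For G-OMFL, the leaves are the pairs $(v,j)$ with $v\in V$ and $1\le j\le k$. Leaf $(v,j)$ is located at $v$ and has \emph{penalty} $p_{v,j}(t)$. A configuration $F$ corresponds to the leaf set $\{(v,j):j\le f_v\}$, and the homes correspond to $F_0$. For a set $X$ of $k$ leaves, let $P(X)$ be the current total penalty of the leaves outside $X$. Since the marginals are non-increasing in $j$, the locations of $X$ have service cost at most $b_t+P(X)$. Equality holds if $X$ corresponds to a configuration.

We will choose thresholds $0<\theta_0<\theta_1<\cdots$ tending to infinity. A leaf carries an item if it is a home or its penalty exceeds $\theta_0$. The rank of the item is the least $\ell\ge1$ such that the penalty is at most $\theta_\ell$. As penalties grow, we feed the resulting promotions to the reserve procedure. Below we fix a time $t$ and let $X$ be the set of occupied leaves.

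\begin{proof}[\bf Proof of Theorem~\ref{thm:g}(a)]
Let every level $\ell\ge1$ have a single node. Put $a_\ell=(1+\eps)^\ell$, $\theta_{-1}=0$, and $\theta_\ell=\theta_{\ell-1}+a_\ell/\eps$. Then $\theta_{\ell+1}-\theta_\ell=\eps\theta_\ell+1/\eps$.

Let $n(\theta)$ be the number of leaves with penalty above $\theta$, and let $P^*=\int_0^\infty(n(\theta)-k)^+\,d\theta$. Then $b_t+P^*\le S_t^*$. We have $E_\ell=(n(\theta_\ell)-k)^+$ for $\ell\ge1$, and $E_0\le(n(\theta_0)-k)^++k$. Consequently,
\begin{equation}\label{eq:unif}
\sum_{\ell\ge0}a_\ell E_\ell\le\eps P^*+k.
\end{equation}

\emph{Service cost.} If $E_1=0$, no unoccupied leaf has penalty above $\theta_1$. Then $P(X)\le\int_0^{\theta_1}n(\theta)\,d\theta\le P^*+3k/\eps$. Otherwise let $\ell\ge1$ be the last level with $E_\ell>0$. Its reserve is empty, so all occupied leaves have penalty above $\theta_\ell$. No unoccupied leaf has penalty above $\theta_{\ell+1}$. Hence the number of unoccupied leaves with penalty above $\theta$ can exceed $(n(\theta)-k)^+$ only for $\theta\in(\theta_\ell,\theta_{\ell+1})$, and then by at most $\min\{E_\ell,k\}$. Since $\theta_\ell E_\ell\le P^*$,
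\[
P(X)\le P^*+(\eps\theta_\ell+1/\eps)\min\{E_\ell,k\}\le(1+\eps)P^*+k/\eps.
\]

\emph{Movement cost.} For $a,x\ge0$ we have $\ln(1+x)\le\ln(e^a+x)\le a+xe^{-a}$. Lemma~\ref{lem:core}(iii), inequality~\eqref{eq:unif}, and $a_\ell\ge1+\eps\ell$ give
\[
\E[M_t]\le\sum_\ell\E[N_\ell]\le\sum_{\ell\ge0}\bigl(2a_\ell E_\ell+ke^{-a_\ell}\bigr)\le2\eps P^*+O(k/\eps).
\]
For every outcome of the coins,
\[
M_t\le\sum_{\ell\ge0}\bigl(E_\ell+k\cdot\mathbf 1[E_\ell>0]\bigr)
\le2\sum_{\ell\ge0}a_\ell E_\ell+k\cdot\#\{\ell\ge0:a_\ell<k\},
\]
which is at most $2\eps P^*+O(\eps^{-1}k\log k)$. Adding the costs and rescaling $\eps$ proves both claims.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:g}(b)]
We use an ultrametric $d'\ge d$. If $d$ is an ultrametric, take $d'=d$. Otherwise apply Lemma~\ref{lem:part} without extra centers and with $2\Delta$ below the minimum distance. For $x\ne y$, let $d'(x,y)=2^i\Delta$, where $i$ is the lowest level at which $x$ and $y$ share a part. Then $d\le d'\le2\tau$, so $\E[d'(x,y)]=O(\log k)\,d(x,y)$ whenever $x\in F_0$. Now condition on $d'$.

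Put $L=(2+4\ln(1+k))/\eps^2$. Let $\theta_0$ be $L$ times the minimum distance, and let $\theta_\ell=(1+\eps)^\ell\theta_0$. At level $\ell\ge1$, two leaves share a node if their locations are at $d'$-distance at most $\theta_\ell/L$.

Let $Y$ be the leaf set of $F$. An optimal $d$-matching from $F_0$ to $F$ that fixes common points gives a bijection from the homes to $Y$ that fixes common leaves. Let $M'$ be its $d'$-cost. Let $m_\ell$ be the number of homes separated from their partners at level $\ell$. Let $q(\theta)$ be the number of leaves outside $Y$ with penalty above $\theta$.

For every $\theta$, at most $q(\theta)+m_0$ non-home leaves have penalty above $\theta$. In particular, $E_0\le q(\theta_0)+m_0$. For $\ell\ge1$, the sum of $(|Y\cap u|-k_u)^+$ over level $\ell$ is at most $m_\ell$. Therefore
\[
E_\ell\le q(\theta_\ell)+m_\ell\qquad\text{for all }\ell\ge0.
\]

\emph{Service cost.} We count the unoccupied leaves with penalty above $\theta$. For $\theta\ge\theta_\ell$ there are at most $E_\ell$. For $\theta<\theta_0$, note that the number of vacant items is $E_0$, which is also the number of items outside the homes. So the count is at most the number of non-home leaves with penalty above $\theta$. Hence
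\[
P(X)\le Z:=\int_0^{\theta_0}(q(\theta)+m_0)\,d\theta+\sum_{\ell\ge0}\eps\theta_\ell\bigl(q(\theta_\ell)+m_\ell\bigr).
\]
A leaf outside $Y$ contributes at most $1+\eps$ times its penalty to $Z$. A moved home that first shares a node with its partner at level $\ell$ contributes $\theta_\ell$. This is at most $(1+\eps)L$ times their $d'$-distance. Thus $Z\le(1+\eps)(P(Y)+LM')$.

\emph{Movement cost.} An active promotion from rank $\ell$ costs at most $\theta_{\ell+1}/L$. By Lemma~\ref{lem:core}(iii),
\[
\E[M_t]\le\frac{2+4\ln(1+k)}L\sum_\ell\theta_\ell E_\ell\le\eps Z.
\]
Altogether, $\E[\cost_t]\le(1+\eps)^2(S_t(F)+LM')$. We take the expectation over $d'$ and rescale $\eps$.
\end{proof}

\section{OMFL: A Randomized Upper Bound Analysis}\label{sec:rand}

This section proves Theorem~\ref{thm:rand}.

\para{Outline of the Analysis}
On a tree, a request pays for each ancestor that contains no facility. We therefore first extend the reserve procedure to penalties on internal nodes. Embedding all of $V$ into a tree would make the ratio depend on $|V|$. So we build the tree online, and only down to \emph{zones} of diameter about $\OPT/k^3$. Within a zone, the optimal median costs are replaced by leaf penalties. The tree algorithm decides how many facilities each zone receives. Its output then serves as the anchor for the algorithm of Section~\ref{sec:det}, which finds the precise locations.

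\subsection{Penalties on Internal Nodes}

Consider a hierarchy with $k$ homes. Its leaves are located at points of $V$, and each node of level $i$ has diameter at most $2^i\Delta$. Every node $v$ has a non-decreasing penalty $p_v(t)$ with $p_v(0)=0$. We assume that at all times
\begin{itemize}
\item[$(*)$] every node of level $i\ge2$ with positive penalty has a child with penalty at least $2^i\Delta$.
\end{itemize}
Put $L=\lceil\log_2(k+1)\rceil$ and $\theta_\ell=2^\ell L\Delta$. Let $P_t(Y)$ be the total penalty of all nodes disjoint from the leaf set $Y$.

\begin{lemma}\label{lem:tree}
There is a randomized online algorithm that maintains a set $X_t$ of $k$ leaves, starting from the homes, with the following property. Fix a time $T$ and a bijection from the homes to a set $Y$ of $k$ leaves. Let $m_\ell$ be the number of homes separated from their partners at level $\ell$, and put
\[
Z=P_T(Y)+\sum_{\ell\ge0}\theta_\ell m_\ell.
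\]
Then the expected movement up to time $T$ is $O(Z)$. Moreover, for every $t\le T$ and every outcome of the coins, the maximal nodes disjoint from $X_t$ have total penalty at most $5Z+k\theta_0$.
\end{lemma}

\begin{proof}
Call a node \emph{$\ell$-heavy} if it or one of its descendants has penalty above $\theta_\ell$, or if it contains a home and has level at least $\ell$. The $\ell$-heavy nodes are closed under taking ancestors, and every $(\ell+1)$-heavy node is $\ell$-heavy. Let $\cM_\ell$ be the set of $\ell$-heavy nodes without an $\ell$-heavy child. Its members are disjoint, and those of level greater than $\ell$ contain no home. We run the reserve procedure, let $X_t$ be the occupied leaves, and maintain the following invariant.
\begin{quote}
For every $\ell\ge0$, containment is a bijection between the items of rank greater than $\ell$ and the members of $\cM_\ell$.
\end{quote}
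To initialize, order the homes. Give the item on a home rank greater than $\ell$ exactly if that home is the first one in its node of level $\ell$.

\emph{Updates.} When penalties change, we process $\ell=0,1,\dots$ in turn. For each $\ell$, we visit the nodes $w$ with $p_w>\theta_\ell$ from the bottom up. If $w$ is not yet marked $\ell$-heavy, we mark it and its ancestors, and $w$ joins $\cM_\ell$. For $\ell\ge1$, the node $w$ is already $(\ell-1)$-heavy and so contains an item of rank at least $\ell$. There are two cases.
\begin{itemize}
\item No ancestor of $w$ was in $\cM_\ell$. Then $w$ contains no item of rank greater than $\ell$. We promote an item of rank $\ell$ in $w$, or create an item in $w$ if $\ell=0$.
\item The node $w$ replaces an ancestor $u\in\cM_\ell$. Let $i$ be the item of rank greater than $\ell$ in $u$. If $i$ lies in $w$, we do nothing. Otherwise we perform an \emph{exchange at $(\ell,u)$}. For $\ell\ge1$, item $i$ trades leaves with an item $j$ of rank $\ell$ in $w$. For $\ell=0$, item $i$ moves to a leaf of $w$.
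\end{itemize}
Arbitrary choices follow a fixed rule that ignores the coins. An exchange preserves the invariant for $\ell'<\ell$, because the leaves carrying items of rank greater than $\ell'$ stay the same. It preserves it for $\ell'>\ell$, because a member of $\cM_{\ell'}$ that contains $i$ is $u$ or an ancestor of $u$.

Call the exchange \emph{short} if $u$ has level at most $\ell$, and \emph{long} otherwise. In a short exchange, $\ell\ge1$, both items have rank at least $\ell$, and they share their node of level $\ell$. So no $e$-value, pool, or reserve changes. In a long exchange, $u$ contains no home. All reserves at $u$ and below are empty, and we simply recompute the pools below $u$. This changes no $E_\ell$ and no item's vacancy. It also changes nothing at nodes containing a home, which are the only nodes where Case A occurs. The proof of Lemma~\ref{lem:core} therefore remains valid.

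\emph{Offline cost.} Let $\Psi=\sum_\ell\theta_\ell E_\ell$, evaluated at time $T$. We claim that
\begin{equation}\label{eq:E}
E_\ell\le\#\{v:\ p_v>\theta_\ell,\ v\cap Y=\emptyset\}+2m_\ell.
\end{equation}
A member of $\cM_\ell$ disjoint from $Y$ either has penalty above $\theta_\ell$ or is a node of level $\ell$ containing a home. There are at most $m_\ell$ of the second kind. At most $m_\ell$ further members contain a leaf of $Y$ that is separated from its home at level $\ell$. Each remaining member contains a leaf of $Y$ that shares a node $u$ of level $\ell$ with its home. The member lies inside $u$, since members above level $\ell$ contain no home. At most $k_u$ remaining members lie in $u$, and~\eqref{eq:E} follows. Summing over $\ell$ gives $\Psi\le2Z$.

\emph{Penalty.} Consider the maximal nodes disjoint from $X_t$. Each one with penalty above $\theta_\ell$ contains a vacant item of rank greater than $\ell$, so there are at most $E_\ell$ of these. As $E_\ell$ never decreases, those with penalty above $\theta_0$ contribute at most $\sum_\ell\theta_{\ell+1}E_\ell=2\Psi$. Of the others, at most $k$ meet $Y$, and the rest contribute at most $P_T(Y)$. The total is at most $5Z+k\theta_0$.

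\emph{Movement from promotions.} An active promotion from rank $\ell$ costs at most $2\theta_\ell/L$. Lemma~\ref{lem:core}(iii) gives
\begin{equation}\label{eq:active}
\E\Bigl[\sum_\ell\theta_\ell N_\ell\Bigr]\le3L\Psi,
\end{equation}
so promotions cost $O(\Psi)$ in expectation.

\emph{Movement from long exchanges.} Successive replacements arrange the nodes that ever belong to $\cM_\ell$ into chains of strictly decreasing level. A chain with a long exchange starts at a node $w$ of some level $h>\ell$. This node contains no home, so it joined $\cM_\ell$ through a Case B promotion. Hence there are at most $E_\ell$ such chains.

When $w$ joined, none of its children had penalty above $\theta_\ell$. By $(*)$, either $h\le1$ or $2^h\Delta\le\theta_\ell$. The diameters along the chain thus sum to at most $2^{h+1}\Delta\le4\theta_\ell$. An exchange at $(\ell,u)$ moves at most one facility, inside $u$. So long exchanges cost at most $4\Psi$.

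\emph{Movement from short exchanges.} A short exchange changes the set of occupied leaves only if exactly one of $i$ and $j$ is vacant. By Lemma~\ref{lem:core}(ii), $i$ is no more likely to be vacant than $j$. Let $h$ be the level of $u$, and charge $2^h\Delta$ to $j$ if $j$ is vacant. The expected cost is at most twice the expected charge.

After this exchange, $j$ stays in $u$ for as long as its rank is $\ell$. Indeed, any exchange that moves $j$ during this period takes place in a member of some $\cM_{\ell'}$ with $\ell'\le\ell$, and $u$ is $\ell'$-heavy. Also, $u$ never returns to $\cM_\ell$. The short exchanges charged to $j$ at rank $\ell$ therefore occur at strictly decreasing levels, and their charges total at most $2\theta_\ell/L$.

It follows that a maximal period during which $j$ is vacant collects charge at most $4\theta_\ell/L$, where $\ell$ is the last rank of $j$ in that period. Either the period ends with an active promotion of $j$ from rank $\ell$, or it lasts until time $T$. At time $T$, at most $E_{\ell-1}$ vacant items have rank $\ell$. So the total charge is at most $(4/L)(\sum_\ell\theta_\ell N_\ell+2\Psi)$. By~\eqref{eq:active}, its expectation is $O(\Psi)$.
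\end{proof}

\subsection{Service Cost Within a Zone}

Optimal median costs need not have monotone marginals. The next lemma provides a substitute.

\begin{lemma}\label{lem:zone}
Let $z\subseteq V$ have diameter at most $D$. For $1\le x\le k$, let $\mu(x)$ be the least cost of serving the requests in $z$ by $x$ facilities in $z$. Let $\mu(0)$ be $D$ times the number of these requests. Put
\[
p_j=\min_{0\le x<j}\frac{\mu(x)}{j-x}\qquad(1\le j\le k).
\]
Then $p_j$ is non-increasing in $j$ and does not decrease when a request is added. For all $0\le x\le k$,
\[
\sum_{j>x}p_j\le H_k\,\mu(x)\qquad\text{and}\qquad
\mu(x)\le3\mu(k)+6\sum_{j>x}p_j.
\]
\end{lemma}

\begin{proof}
Everything except the last inequality is immediate from the definition. Let $g$ be the lower convex envelope of the non-increasing function $\mu$ on $\{0,\dots,k\}$. We first show $\mu\le3g$, using the rounding idea of Jain and Vazirani~\cite{JV}.

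If $g(x)\ne\mu(x)$, write $x=ax_1+(1-a)x_2$ and $g(x)=a\mu(x_1)+(1-a)\mu(x_2)$ with $x_1<x<x_2$. Take optimal solutions $X_1,X_2$ of sizes $x_1,x_2$. For each facility of $X_1$, select a nearest facility of $X_2$, and pad the selection to $x_1$ facilities of $X_2$. Then add $x-x_1$ of the remaining ones uniformly at random.

Consider a request with costs $d_1,d_2$ in $X_1,X_2$. It loses its facility in $X_2$ with probability at most $a$, and then it pays at most $2d_1+d_2$. This also holds if $x_1=0$, where $d_1=D$. Hence $\mu(x)\le\mu(x_2)+2a\mu(x_1)\le3g(x)$.

It remains to show $\sum_{j>x}p_j\ge(g(x)-g(k))/2$ for $x<k$. Put $s=g(x)-g(x+1)\in[0,g(x)]$. By convexity, $g(x')\ge g(x)-s(x'-x)$ for every $x'$. This settles the case $s=0$. If $s>0$ and $j\le x+g(x)/s$, it gives $\mu(x')\ge s(j-x')$ for all $x'<j$, so $p_j\ge s$. Therefore
\[
\sum_{j>x}p_j\ge s\min\{k-x,\lfloor g(x)/s\rfloor\}\ge\min\{g(x)-g(k),\,g(x)/2\}.\qedhere
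\]
\end{proof}

\subsection{The Algorithm and Its Total Cost}

We first describe an algorithm that is given $B>0$ and runs as long as $\OPT_t\le B$. Fix a time $T$ and a configuration $G$ with $S_T(G)+d(F_0,G)\le B$. These are used only in the analysis.

Put $\Delta=B/k^3$. A request becomes an \emph{extra center} if it is more than $\Delta/2$ away from $F_0$ and from all earlier extra centers. Up to time $T$, at most $k$ extra centers are within $\Delta/4$ of $G$, and at most $4B/\Delta$ are farther away. So there are at most $5k^3$ of them. Every request is within $B=k^3\Delta$ of $F_0$.

We use the partitions of Lemma~\ref{lem:part} as the levels $i\ge1$ of a hierarchy, and call the parts of level $1$ \emph{zones}. Each zone $z$ receives $k$ leaves $(z,1),\dots,(z,k)$. The initial facilities in $z$ correspond to its first leaves. These leaves are the homes, and they keep their locations. The other leaves are located at an arbitrary point of $z$. The penalties are as follows.
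\begin{itemize}
\item A node of level $i\ge1$ has penalty $2^{i+1}\Delta$ times the number of requests in it.
\item Leaf $(z,j)$ has the penalty $p_j$ of Lemma~\ref{lem:zone}, applied to $z$ with $D=2\Delta$.
\end{itemize}
Condition $(*)$ holds. We run the algorithm of Lemma~\ref{lem:tree}, always placing a new or relocated item in a zone that contains a request. It then needs only the zones containing a home or a request, their leaves, and their ancestors. By Lemma~\ref{lem:part}(c), these are known online.

Let $A_t$ be the multiset of locations of $X_t$. The actual facilities follow the anchored leader algorithm with anchors $A_t$ and $\lambda=k^2$.

\begin{lemma}\label{lem:phase}
This algorithm satisfies $\E[\cost_T]=O(B\log^2k)$.
\end{lemma}

\begin{proof}
Let $g_z$ be the number of facilities of $G$ in zone $z$, and let $Y$ consist of the first $g_z$ leaves of each zone. Match the homes to $Y$ according to a fixed optimal matching $\pi$ from $F_0$ to $G$. Let $o_t\in G$ be nearest to $y_t$. Write $\mu_{z,t}$ for the function $\mu$ of zone $z$ at time $t$, and put $\Gamma=\sum_z\mu_{z,T}(g_z)$. Then
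\[
\Gamma\le B+2\Delta\cdot\#\{t\le T:\ y_t\text{ and }o_t\text{ lie in different zones}\},
\]
so $\E[\Gamma]=O(B\log k)$ by Lemma~\ref{lem:part}(b). By Lemma~\ref{lem:zone}, the quantity $Z$ of Lemma~\ref{lem:tree} satisfies
\begin{equation}\label{eq:Z}
Z\le H_k\Gamma+2\sum_{t\le T}\tau(y_t,o_t)+k\theta_0+L\sum_{x\in F_0}\tau(x,\pi(x)).
\end{equation}
Here $k\theta_0\le B$. Lemma~\ref{lem:part} therefore gives $\E[Z]=O(B\log^2k)$.

For $t\le T$, obtain $F'$ from $A_t$ by repositioning the facilities of each zone optimally for the requests of that zone. Then $d(A_t,F')\le2k\Delta$. A request in a zone without facilities lies in a maximal node disjoint from $X_t$, of some level $i\ge1$. It is within $2^{i+1}\Delta$ of $F'$, so the penalty of that node pays for it.

If a zone $z$ has $x\ge1$ facilities, its $k-x$ unoccupied leaves are maximal nodes disjoint from $X_t$. Their penalties sum to at least $\sum_{j>x}p_j$. Moreover, $\mu_{z,t}(k)\le\mu_{z,T}(g_z)$. Lemmas~\ref{lem:tree} and~\ref{lem:zone} now give
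\[
S_t(F')\le3\Gamma+6(5Z+k\theta_0).
\]
Also $3\lambda d(A_t,F')\le6B$. Thus $W=3\Gamma+30Z+12B$ satisfies~\eqref{eq:W} and $S_T(G)\le W$ for every outcome of the coins. By Lemmas~\ref{lem:basic} and~\ref{lem:jump},
\[
\cost_T\le W+2\sum_{t\le T}d(A_{t-1},A_t)+O\Bigl(\frac{k\log\lambda}{\lambda}\,W\Bigr).
\]
Given the partitions, the expected movement of the anchors is $O(Z)$ by Lemma~\ref{lem:tree}. Since $\lambda=k^2$, taking expectations proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rand}]
The value $\OPT_t$ is non-decreasing and can be computed online. While it is $0$, we stay in $F_0$ at no cost. Afterwards, let $B$ be the least integer power of two with $B\ge\OPT_t$. Whenever $B$ changes, we simulate a new copy of the above algorithm from time $0$ and follow that copy from the current time on. We can pass from one copy to the next through $F_0$, so our movement is at most twice the total movement of the copies. The values of $B$ used up to time $t$ sum to at most $4\OPT_t$. Lemma~\ref{lem:phase} gives the first claim.

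On an ultrametric, choose $\Delta$ so that $2kL\Delta$ is below the minimum distance. For $i\ge1$, let level $i$ consist of the classes of the relation $d\le2^i\Delta$. The zones are single points, and $\tau\le2d$. Use the same leaves and internal penalties as above, set the leaf penalties to $0$, and follow $A_t$ directly. The service cost is at most the penalty of the maximal nodes disjoint from $X_t$. Inequality~\eqref{eq:Z} holds with $G=F$ and without the term $H_k\Gamma$. By Lemma~\ref{lem:tree},
\[
\E[\cost_t]=O\bigl(S_t(F)+L\,d(F_0,F)+k\theta_0\bigr).
\]
If $S_t(F)+d(F_0,F)$ is positive, it exceeds $k\theta_0$, and we are done. Otherwise $S_t(F_0)=0$. The identity on the homes then gives $Z=0$, so the algorithm does not move and pays nothing.
\end{proof}

\section{OMFL and G-OMFL: A Lower Bound Analysis}\label{sec:lb}

\subsection{OMFL}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lb}]
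(a) The adversary requests a point without a facility until the algorithm covers it. It then switches to another uncovered point, and so on. Call each such run a \emph{block}.

Let $r_t$ be the least number of requests at any point at time $t$. Some configuration within distance $1$ of $F_0$ has service cost $r_t$, so $\cost_t\le(1+\eps)r_t+C$. The algorithm's own service cost is at least $r_t$. Hence $M_t\le\eps r_t+C$, and there are at most $\eps r_t+C+1$ blocks up to time $t$.

Suppose that a block, cut off at time $t$, covers the times $s+1,\dots,s'$. At time $s'-1$, its point is uncovered and has at least $r_s+s'-s-1$ requests. Therefore $s'-s\le(r_{s'}-r_s)+\eps r_t+C+1$. Summing over the blocks gives
\[
(k+1)r_t\le t\le r_t+(\eps r_t+C+1)^2.
\]
So $r_t$ is unbounded, and at some time it equals $r=\lceil(C+1)/\eps\rceil$. Then $kr\le(2\eps r)^2$. This gives $r\ge k/(4\eps^2)$ and hence $C\ge k/(4\eps)-2$.

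(c) Replace each of the at most $k$ matching requests by a batch of $K$ identical OMFL requests. Let $m$ be the optimal matching cost, $\delta$ the minimum distance, and $D$ the diameter. We always have $\OPT_t\le m$. Say that the algorithm \emph{fails} if some requested point is uncovered at the end of some batch. By Markov's inequality, this has probability at most $k\gamma m/(K\delta)$.

Until a failure, connect the configurations at the ends of consecutive batches by optimal matchings that fix the facilities on previously requested points. Match each new request to the initial location of a facility that has arrived at it. This costs at most the algorithm's movement. After a failure, finish arbitrarily at cost at most $kD$. For large $K$, the expected total is at most $(\gamma+\eta)m$.

(b) The reduction in (c) preserves determinism, so it suffices to recall the standard matching lower bounds (cf.~\cite{KP,KMV,MNP}). Request the empty point and then $k-1$ distinct initial locations. The optimum is $1$. Before each later request, some unrequested initial location has already lost its server. Always choosing such a location forces a deterministic algorithm to pay $k$. Choosing uniformly among the unrequested locations forces expected cost at least $1+\sum_{j=2}^k1/j=H_k$. Finally, let $\eta\to0$.
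\end{proof}

\subsection{G-OMFL}

\begin{proof}[\bf Proof of Theorem~\ref{thm:glb}]
Let a point with $x$ facilities and $y$ requests cost $y(k-x)^+$. This satisfies the assumptions of G-OMFL. Put $g=\lfloor1/(8\eps)\rfloor\ge16$. Issue $g$ batches, alternating between the two points. The first batch has $g$ requests, and every later one has $2g$.

After each batch, the point just requested leads by $g$ requests, and $\OPT_t\le S_t^*+k\le kg^2$. At these times, the assumed guarantee implies
\[
\E[S_t(F_t)-S_t^*+M_t]\le\eps kg^2+k+\beta.
\]
Each facility at the lighter point adds $g$ to $S_t(F_t)-S_t^*$. If their expected number is at least $k/4$ after some batch, the left side is at least $kg/4$ at that time. Otherwise every batch after the first causes expected movement at least $k/2$, and the left side is at least $kg/4$ at the end. Hence $\beta\ge k(g/4-\eps g^2-1)\ge kg/16$.
\end{proof}

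\section{Conclusion}\label{sec:concl}

On finite metrics, OMFL and G-OMFL have worst-case deterministic competitive ratio $\Theta(k)$. Their randomized ratio is $\Theta(\log k)$ on ultrametrics and $O(\log^2k)$ in general. On uniform metrics and for small $\eps$, the optimal additive term of a randomized $(1+\eps)$-competitive algorithm for G-OMFL is $\Theta(k/\eps)$.

Two questions remain. The first is to close the gap between $\log k$ and $\log^2k$ on general metrics. In view of Theorem~\ref{thm:lb}(c), it would be natural to reduce OMFL to online metric matching at a constant-factor loss. The second is whether the guarantee of Theorem~\ref{thm:g}(b), with factor $1+\eps$ on service and a polylogarithmic factor on movement, also holds for OMFL.

\begin{thebibliography}{99}
\small
\bibitem{AFS} S.~Ahmadian, Z.~Friggstad, and C.~Swamy. Local-search based approximation algorithms for mobile facility location problems. SODA, 2013.
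\bibitem{BBGN} N.~Bansal, N.~Buchbinder, A.~Gupta, and J.~Naor. A randomized $O(\log^2k)$-competitive algorithm for metric bipartite matching. \emph{Algorithmica}, 2014.
\bibitem{BBMN} N.~Bansal, N.~Buchbinder, A.~Madry, and J.~Naor. A polylogarithmic-competitive algorithm for the $k$-server problem. FOCS, 2011.
\bibitem{Bar} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.
\bibitem{CKR} G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. SODA, 2001.
\bibitem{CJWZ} T-H.~H.~Chan, S.~Jiang, T.~Wu, and M.~Zhao. Online clustering with nearly optimal consistency. ICLR, 2025.
\bibitem{CHM} C.~Coester, Y.~Huang, and M.~Mitzenmacher. Competitive online clustering with movement cost. arXiv:2610.22824, 2026.
\bibitem{CMP} A.~Cot\'e, A.~Meyerson, and L.~Poplawski. Randomized $k$-server on hierarchical binary trees. STOC, 2008.
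\bibitem{Dem} E.~Demaine, M.~Hajiaghayi, H.~Mahini, A.~Sayedi-Roshkhar, S.~Oveisgharan, and M.~Zadimoghaddam. Minimizing movement. SODA, 2007.
\bibitem{FRT} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. STOC, 2003.
\bibitem{FLNS} H.~Fichtenberger, S.~Lattanzi, A.~Norouzi-Fard, and O.~Svensson. Consistent $k$-clustering for general metrics. SODA, 2021.
\bibitem{FS} Z.~Friggstad and M.~Salavatipour. Minimizing movement in mobile facility location problems. FOCS, 2008.
\bibitem{GK} A.~Ghodselahi and F.~Kuhn. Toward online mobile facility location on general metrics. \emph{Theory of Computing Systems}, 2023. arXiv:1404.5510.
\bibitem{IMSZ} P.~Indyk, A.~Magen, A.~Sidiropoulos, and A.~Zouzias. Online embeddings. APPROX, 2010.
\bibitem{JV} K.~Jain and V.~Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J.~ACM}, 2001.
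\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J.~Comput.\ Syst.\ Sci.}, 2005.
\bibitem{KP} B.~Kalyanasundaram and K.~Pruhs. Online weighted matching. \emph{J.~Algorithms}, 1993.
\bibitem{KMV} S.~Khuller, S.~Mitchell, and V.~Vazirani. On-line algorithms for weighted bipartite matching and stable marriages. \emph{Theor.\ Comput.\ Sci.}, 1994.
\bibitem{LV} S.~Lattanzi and S.~Vassilvitskii. Consistent $k$-clustering. ICML, 2017.
\bibitem{MNP} A.~Meyerson, A.~Nanavati, and L.~Poplawski. Randomized online algorithms for minimum metric bipartite matching. SODA, 2006.
\bibitem{Vit} J.~Vitter. Random sampling with a reservoir. \emph{ACM Trans.\ Math.\ Softw.}, 1985.
\end{thebibliography}

\appendix
\section{Random Hierarchical Partitions}\label{sec:app}

We combine two known constructions. The initial locations carve out balls in random order, as in~\cite{CKR,FRT}. Further centers use truncated exponential radii, as in~\cite{Bar} and its online version~\cite{IMSZ}.

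For nested partitions of $V$ on levels $i\ge1$, let $\tau(x,y)$ be the sum of $2^i\Delta$ over the levels $i$ that separate $x$ and $y$.

\begin{lemma}\label{lem:part}
Let $\Delta>0$. Let the centers be the $k$ locations of $F_0$, followed by a list of at most $K=5k^3$ extra centers. There are random nested partitions of $V$ on levels $i\ge1$, eventually with a single part, whose parts of level $i$ have diameter at most $2^i\Delta$. For all $x,y\in V$ they satisfy the following.
\begin{itemize}
\item[(a)] If $x\in F_0$, then $\E[\tau(x,y)]=O(\log k)\,d(x,y)$.
\item[(b)] If $x$ is within $\Delta/2$ of a center and within $k^3\Delta$ of $F_0$, then $\E[\tau(x,y)]=O(\log^2k)\,d(x,y)$. Moreover, level $1$ separates $x$ and $y$ with probability $O(\log k)\,d(x,y)/\Delta$.
\item[(c)] Once $x$ is within $\Delta/2$ of a center, appending further centers does not change the parts containing $x$.
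\end{itemize}
\end{lemma}

\begin{proof}
Put $r_i=2^{i-2}\Delta$ and $\kappa=\ln(K+1)$. Order the locations of $F_0$ uniformly at random, and let the extra centers follow in their given order. On level $i$, all locations of $F_0$ receive one common radius, uniform in $[r_i,2r_i]$. Each extra center receives an independent radius in $[r_i,2r_i]$ with density proportional to $e^{-\kappa r/r_i}$.

The \emph{$i$-label} of a point is the first center whose closed ball contains it. A point in no ball gets a private label. Two points share a part of level $i$ if their labels agree on all levels $i'\ge i$. These partitions are nested and have the stated diameters. On high levels, the first ball contains all of $V$. A point within $\Delta/2=r_1$ of a center is covered on every level, which gives~(c). Also,
\[
\tau(x,y)\le8\sum_ir_i\cdot\mathbf 1[\text{the $i$-labels of $x$ and $y$ differ}].
\]
In (a) and (b), the point $x$ is covered on every level. So the $i$-labels differ only if the first ball that meets $\{x,y\}$ contains just one of the two points. We then say that its center \emph{cuts} on level $i$. This requires its radius to lie in $[a,b)$, where $a\le b$ are its distances to the two points. Note that $b-a\le d(x,y)$.

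Number the locations of $F_0$ by increasing $a$. The $j$-th one can cut only if it precedes the first $j-1$ in the random order. It therefore cuts on level $i$ with probability at most $|[a,b)\cap[r_i,2r_i]|/(jr_i)$. Let $q_i$ be the probability that some location of $F_0$ cuts on level $i$. The intervals $[r_i,2r_i]$ have disjoint interiors, so
\[
\sum_ir_iq_i\le H_k\,d(x,y).
\]
If $x\in F_0$, no extra center can cut. This proves~(a).

On its support, the radius $R$ of an extra center has density $(\kappa/r_i)(\Pr[R\ge r]+1/K)$. Hence
\[
\Pr[R\in[a,b)]\le\frac{\kappa\,d(x,y)}{r_i}\Bigl(\Pr[R\ge a]+\frac1K\Bigr).
\]
Multiply this by the probability that no earlier ball meets $\{x,y\}$, and sum over the extra centers. The terms with $\Pr[R\ge a]$ become probabilities of disjoint events, and the terms with $1/K$ sum to at most $1$. So an extra center cuts on level $i$ with probability at most $2\kappa\,d(x,y)/r_i$.

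Under the assumptions of~(b), such a cut is possible only if $r_i<k^3\Delta$, since otherwise a ball around $F_0$ contains $x$. There are $O(\log k)$ such levels, which gives the bound on $\E[\tau(x,y)]$. Finally, level $1$ separates $x$ and $y$ with probability at most $\sum_i(H_k+2\kappa)\,d(x,y)/r_i=O(\log k)\,d(x,y)/\Delta$.
\end{proof}

\end{document}
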